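# Exact Large Deviation Rates for the Minimal Investment Risk of the Mean-Variance Model with Finite-Variance Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian returns, Shinzato used replica analysis to derive a rate function that governs the self-averaging of the minimal investment risk. We determine the exact exponential rates of both tails when the returns are i.i.d. with an arbitrary law of finite, nonzero variance. The portfolio is subject only to a budget constraint, and the ratio of scenarios to assets tends to a limit $\alpha>1$. Both tails are exponentially small in the number of assets, even for power-law returns, and near the typical value the rate is exactly the Gaussian one. Further out, the lower-tail rate remains Gaussian up to a cap set by the atoms of the law. The upper-tail rate is given by a variational formula over finitely many crash scenarios, and it is Gaussian everywhere if and only if the law is sharp sub-Gaussian. The two tail formulas also hold for linear mixtures of i.i.d. factors, under a regularity condition on the mixing matrix.

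## 1. Introduction

An investor who minimizes risk over a finite list of scenarios obtains a number that depends on the list. In Markowitz's mean-variance model [1], this dependence is substantial when the number of scenarios $p$ is comparable to the number of assets $N$. Pafka and Kondor [2] studied it with random matrix theory, and Ciliberti and Mézard [3] treated other risk measures by replica analysis. Bai, Liu and Wong [4] and El Karoui [5] proved limit theorems for non-Gaussian returns. These works describe a typical market.

Shinzato [6] asked how improbable an atypical market is. For standard normal returns and $p/N\to\alpha>1$, he continued the moments of the partition function to real replica numbers of both signs and applied the Chernoff inequality. At zero temperature, his result for the minimal risk per asset is the rate function
$$
I_0(t)=t-\kappa-\kappa\log\frac t\kappa,\qquad \kappa=\frac{\alpha-1}{2}. \tag{1}
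$$
For Gaussian returns, (1) can be confirmed by Wishart theory [7]. Bartolucci, Caccioli, Caravelli and Vivo [8] recently used statistical mechanics to compute related rate functions for linear regression.

The typical value $\kappa$ does not depend on the law of the returns. A rate function usually does, and real returns have heavy tails. Exact rates for non-Gaussian matrices are known mainly for the largest eigenvalue. Guionnet and Husson [9] showed that sharp sub-Gaussian entries give the Gaussian rate; see also [10]. For wider classes of sub-Gaussian Wigner matrices, Augeri, Guionnet and Husson [11] and Cook, Ducatez and Guionnet [12] found a Gaussian regime followed by a localized, non-universal one. With heavier tails, even the speed of those deviations changes [13].

Results without exponential moments have a different scope. Tikhomirov [14] found the limit of the smallest singular value under two moments and proved exponential bounds without sharp exponents. Shao [15] and Dembo and Shao [16] found exact rates for self-normalized statistics in fixed dimension. To our knowledge, the rates for the minimal risk were not known for any non-Gaussian i.i.d. law.

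In this paper we determine both rates for every law with finite, nonzero variance. The function (1) is exact in a neighborhood of $\kappa$ for every such law. This holds even when the Chernoff inequality with a negative replica number gives no bound at all. We also identify the two mechanisms by which (1) fails further from $\kappa$.

The proof compares the return matrix with a Gaussian matrix at exponential precision, using only two moments. Several ingredients have precedents. The separation of localized and delocalized coordinates is central to [11, 12]. Discarding a small fraction of coordinates, in place of an operator norm bound, is an idea of [14]. Polynomial approximation was used by Montanari and Saeed [17] to reduce universality of typical values to a finite-dimensional central limit theorem. Lemma 4 is a form of the scenario bound of Calafiore and Campi [18].

Section 2 defines the model and describes the two mechanisms. Section 3 collects the probability inequalities. Section 4 states and proves the main results and compares them with replica analysis. Section 5 gives a summary, and the appendices contain the remaining proofs.

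## 2. Model setting and rare markets

### 2.1. The mean-variance model

Let $x$ be a real random variable with $Ex=0$ and $Ex^2=1$. Let $X=(x_{i\mu})$ be an $N\times p$ matrix of independent copies of $x$, where $p/N\to\alpha\in(1,\infty)$. The centered returns in scenario $\mu$ form the $\mu$th column of $AX$, for a deterministic invertible matrix $A$. With $\mathbf e=(1,\dots,1)^{\mathsf T}$, the investment risk and the budget constraint are
$$
\mathcal H(w|X)=\frac1{2N}|X^{\mathsf T}A^{\mathsf T}w|^2,\qquad \mathbf e\cdot w=N .
$$
Short sales are allowed. Put $\mathbf b=A^{-1}\mathbf e$ and $v=A^{\mathsf T}w/\sqrt N$. The minimal risk per asset is then
$$
\varepsilon=\frac1{2N}\min\{|X^{\mathsf T}v|^2:\ \mathbf b\cdot v=\sqrt N\}. \tag{2}
$$
Throughout, we assume one of the following.

- **Case I.** $\mathbf b=\mathbf e$, as for i.i.d. returns ($A$ the identity). We put $\pi=\delta_1$.
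- **Case II.** The $b_i$ are bounded uniformly in $N$. Their empirical law converges weakly to a law $\pi$ that is not a point mass and has $\int b^2\,\pi(db)=1$.

Case I with Gaussian $x$ is the model of [6]. Case II allows unequal volatilities and correlations, and the condition $\int b^2\,d\pi=1$ only fixes the scale of $A$.

### 2.2. Two kinds of rare market

For $\lambda\in\mathbb R^k$, write $\lambda\cdot x=\sum_{j\le k}\lambda_jx_j$, where the $x_j$ are independent copies of $x$.

**(a) A perfect hedge.** A few assets may cancel in every scenario by accident. Call $\lambda$ *admissible* if $\sum_j\lambda_j\ne0$ in Case I, and if $\lambda\neq0$ in Case II. Define
$$
\rho=\sup\{P(\lambda\cdot x=0):\ k\ge1,\ \lambda\in\mathbb R^k\text{ admissible}\}.
$$
If $\lambda$ has two nonzero entries, condition on the other variables and apply the Cauchy–Schwarz inequality to get $P(\lambda\cdot x=0)\le P(x_1=x_2)$. Hence
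$$
\rho\le\max\{P(x=0),P(x_1=x_2)\}<1 .
$$
The first inequality is an equality in Case II, and also in Case I when $x$ is symmetric. If $x$ has no atoms, then $\rho=0$.

For admissible $\lambda$ and large $N$, there are distinct indices with $\sum_j\lambda_jb_{i_j}\neq0$. In Case II this holds because two disjoint intervals each contain at least $k$ of the $b_i$. If $\sum_j\lambda_jx_{i_j\mu}=0$ for all $\mu$, then $\varepsilon=0$. Therefore
$$
\liminf\frac1N\log P(\varepsilon=0)\ge\alpha\log\rho. \tag{3}
$$

**(b) A crash.** If every asset has the same return $L$ in one scenario, that scenario adds $L^2/2$ to the risk per asset of every portfolio. The general form of this mechanism appears in the dual problem. For $t>0$,
$$
\varepsilon\ge t\iff Xu=\sqrt{2t}\,\mathbf b\ \text{ for some }u\in\mathbb R^p\text{ with }|u|\le1. \tag{4}
$$
Indeed, such a $u$ gives $\sqrt{2tN}=u\cdot X^{\mathsf T}v\le|X^{\mathsf T}v|$ for every feasible $v$. Conversely, a minimizer $v$ of (2) satisfies $XX^{\mathsf T}v=2\varepsilon\sqrt N\,\mathbf b$, so we may take
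$$
u=\sqrt{t/\varepsilon}\;X^{\mathsf T}v/|X^{\mathsf T}v|. \tag{5}
$$
The large coordinates of $u$ mark the crash scenarios. They will be represented by a vector $\zeta\in\mathbb R^k$. For $c\ge0$ and $0\le\theta<1$, define
$$
\Lambda(\theta;c,\zeta)=-\kappa\log(1-\theta)+\int\log E\,e^{-\theta(cb-\zeta\cdot x)^2/2}\,\pi(db),
\qquad
\Theta(c,\zeta)=-\min_{0\le\theta<1}\Lambda(\theta;c,\zeta),
$$
and, for $t>0$,
$$
I_+(t)=\inf_{k\ge1}\ \inf_{\zeta\in\mathbb R^k}\Theta\Big(\sqrt{2t(1+|\zeta|^2)},\,\zeta\Big). \tag{6}
$$
For $t\ge\kappa$, the choice $\zeta=0$ gives $I_0(t)$. We will often use Jensen's inequality in the form
$$
E\,e^{-\theta(cb-\zeta\cdot x)^2/2}\ge e^{-\theta(c^2b^2+|\zeta|^2)/2}. \tag{7}
$$

### 2.3. Gaussian returns

The following facts are classical [7].

**Lemma 1.** *Let $G$ be an $m\times n$ standard Gaussian matrix with $n>m$, and let $0\neq r\in\mathbb R^m$.*

*(a) The value $\min\{|u|^2:Gu=r\}$ has the law of $|r|^2/\chi^2_{n-m+1}$. The direction of the minimizer is uniform and independent of its norm.*

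*(b) The value $\min\{|G^{\mathsf T}v|^2:r\cdot v=1\}$ has the law of $\chi^2_{n-m+1}/|r|^2$. The minimizer is $r/|r|^2+v_\perp$, where $v_\perp$ is independent of the minimum and rotation invariant in $r^\perp$, and $E|v_\perp|^2=(m-1)/((n-m)|r|^2)$.*

After a rotation, (b) is the regression of one row of $G$ on the others. The minimum in (a) is the reciprocal of that in (b). Thus $2|\mathbf b|^2\varepsilon\sim\chi^2_{p-N+1}$ for Gaussian returns, which gives (1).

## 3. Preliminaries

A *random array* is a matrix with at most $2\alpha N$ rows and at most $2\alpha N$ columns, whose entries are i.i.d. copies either of $x$ or of a standard normal variable. All statements are for large $N$. Constants may depend on $\alpha$, on the law of $x$, and on the bound for $\mathbf b$.

We write $\omega(\eta)$ for a quantity that is independent of $N$ and tends to $0$ with $\eta$, when the parameters chosen before $\eta$ are fixed. For example, a set of size at most $2\alpha N$ has at most $e^{N\omega(\eta)}$ subsets of size at most $C\eta N$.

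### 3.1. A truncated distance

For $y,r\in\mathbb R^n$, put
$$
d(y,r)=\frac1N\sum_{i\le n}\min\{1,|y_i-r_i|\}.
$$
If $d(y,r)\le\eta$, then the set $J=\{i:|y_i-r_i|<1\}$ satisfies
$$
|J^c|\le\eta N,\qquad |(y-r)_J|^2\le\eta N. \tag{8}
$$

**Lemma 2.** *For $\eta,R>0$ there is $\gamma>0$ such that a random array $Y$ satisfies $\sup_{|v|\le\gamma}d(Yv,0)\le\eta$ with probability at least $1-e^{-RN}$. On this event, if $|v|\le K$, then at most $\eta N$ coordinates of $Yv$ have modulus at least $K/\gamma$.*

*Proof.* Let $Y$ be $n\times m$ and put $Z=N\sup_{|v|\le\gamma}d(Yv,0)$. Symmetrization and contraction [19, Chapter 11] give $EZ\le n\gamma+4\gamma\sqrt{nm}\le10\alpha\gamma N$.

The variable $Z$ is a supremum of sums of $[0,1]$-valued functions of independent rows. It is therefore self-bounding, and $\log Ee^{\lambda Z}\le(e^\lambda-1)EZ$ by [19, Theorem 6.12]. Apply the Chernoff inequality with $\lambda=(R+1)/\eta$, and take $\gamma$ small. The last assertion follows by scaling. ∎

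### 3.2. Comparison with a Gaussian matrix

For a set $\mathcal S\subset\mathbb R^m\times\mathbb R^n$ and an $n\times m$ matrix $Y$, let
$$
\Delta(Y)=\inf_{(v,r)\in\mathcal S}d(Yv,r).
$$

**Lemma 3.** *For $K,\eta,R>0$ there is $\delta\in(0,1)$ with the following property. Let $Y,Y'$ be random arrays of the same size. If every $(v,r)\in\mathcal S$ has $|v|\le K$ and $|v|_\infty\le\delta$, then*
$$
P(\Delta(Y)\le\eta)\le e^{\eta N}P(\Delta(Y')<2\eta)+e^{-RN}.
$$

Either array may be the Gaussian one, and the bound is uniform in $\mathcal S$. The proof is in Appendix B.

### 3.3. Anti-concentration

The next three lemmas are proved in Appendix C.

**Lemma 4.** *Let $\mathcal C\subset\mathbb R^m$ be closed and convex, and let $y_1,\dots,y_n\in\mathbb R^m$ be i.i.d., with $n\ge m$. If $P(|y_1\cdot v|\le L)\le q$ for every $v\in\mathcal C$, then*
$$
P\big(\text{some }v\in\mathcal C\text{ has }|y_\mu\cdot v|\le L\text{ for all }\mu\big)\le\binom nm q^{\,n-m}.
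$$

In Lemmas 5 and 6, $Y$ is a random array with $N$ rows and at least $(1+\kappa)N$ columns.

**Lemma 5.** *For $L,R>0$ there is $k_0$ such that, with probability at least $1-e^{-RN}$, every $v\in\mathbb R^N$ with $|Y^{\mathsf T}v|^2\le LN$ satisfies $\sum_i\min\{v_i^2,1\}\le k_0$.*

**Lemma 6.** *For $R>0$ there is $C_R$ such that the following holds with probability at least $1-e^{-RN}$. Whenever $\eta\ge1/N$ and $d(Yu,r)\le\eta$, there are a vector $u'$ and a set $I$ of rows with*
$$
|u'-u|^2\le2\eta,\qquad |I^c|\le C_R\eta N,\qquad (Yu')_I=r_I .
$$

### 3.4. Sharpness of a Chernoff inequality

**Lemma 7.** *Fix $c\ge0$ and $\zeta\in\mathbb R^k$. Let $r_i=cb_i-\sum_{j\le k}\zeta_jx_{ij}$, and let $\chi_n^2$ be independent of $r$, with $n/N\to2\kappa$. Then $N^{-1}\log P(|r|^2\le\chi^2_n)\to-\Theta(c,\zeta)$.*

*Proof.* For $S=(\chi_n^2-|r|^2)/2$, we have $N^{-1}\log Ee^{\theta S}\to\Lambda(\theta)=\Lambda(\theta;c,\zeta)$ on $[0,1)$. This gives the upper bound.

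The function $\Lambda$ is continuous and strictly convex, is differentiable on $(0,1)$, and diverges at $1$. Let $\theta_*$ be its minimizer and take $\theta>\theta_*$. Under the law tilted by $e^{\theta S}$, the ratio $S/N$ converges in probability to $\Lambda'(\theta)>0$. Hence
$$
\liminf\frac1N\log P(S\ge0)\ge\Lambda(\theta)-\theta\Lambda'(\theta).
$$
As $\theta\downarrow\theta_*$ we have $\theta\Lambda'(\theta)\to0$, whether or not $\theta_*=0$. ∎

## 4. Large deviations and comparison with replica analysis

### 4.1. Main results

The assumptions are those of Section 2.1. No moment beyond the second is required, and $x$ need not have a density.

**Theorem 1.** *For $0\le t\le\kappa$,*
$$
\lim_{N\to\infty}\frac1N\log P(\varepsilon\le t)=-\min\Big\{I_0(t),\ \alpha\log\frac1\rho\Big\}. \tag{9}
$$
*For $t\ge\kappa$,*
$$
\lim_{N\to\infty}\frac1N\log P(\varepsilon\ge t)=-I_+(t). \tag{10}
$$

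Define
$$
\sigma^2=\sup_{\lambda\ne0}\frac{2\log Ee^{\lambda x}}{\lambda^2}\in[1,\infty].
$$
The law of $x$ is called *sharp sub-Gaussian* if $\sigma=1$.

**Theorem 2.**

*(a) On $[\kappa,\infty)$, the function $I_+$ is continuous, strictly increasing, and at most $I_0$. It satisfies $I_+(t)\ge c_1\log t-C$ for some constants $c_1,C>0$.*

*(b) There is $t_*>\kappa$, depending on $\alpha$, $\pi$ and the law of $x$, such that $I_+=I_0$ on $[\kappa,t_*]$. Moreover, $I_+(t)=I_0(t)$ whenever $0\le1-\kappa/t\le1/\sigma^2$.*

*(c) In Case I, $I_+(t)/t\to1/\sigma^2$ as $t\to\infty$. Hence, in that case, $I_+=I_0$ on all of $[\kappa,\infty)$ if and only if $x$ is sharp sub-Gaussian.*

Since $\rho<1$, both tails have the rate $I_0$ near $\kappa$. In particular, $\varepsilon$ is self-averaging with exponentially small failure probability.

If $\rho=0$, both rates are continuous and strictly monotone. Taking differences of tail probabilities then gives a full large deviation principle at speed $N$. Its good rate function is $I_0$ on $(0,\kappa]$, $I_+$ on $[\kappa,\infty)$, and $+\infty$ elsewhere.

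We prove Theorem 1 in the next two subsections and Theorem 2 in Appendix A. We write $X_{S\bullet}$ for the rows of $X$ in $S$, and $X_{\bullet T}$ for the columns in $T$.

### 4.2. The lower tail

It suffices to prove (9) for $0<t<\kappa$. The endpoints then follow from monotonicity and (3).

**Lower bound.** By (3), only the bound $-I_0(t)$ remains. Fix $0<t'<t$, $K^2=2+2/\kappa$, $R=I_0(t')+1$, and a small $\eta$. Take $\delta$ from Lemma 3, and let
$$
\mathcal S=\{(v,r):\ |v|\le K,\ |v|_\infty\le\delta,\ \mathbf b\cdot v=\sqrt N,\ |r|^2\le2t'N\}.
$$
For a Gaussian matrix $G$, Lemma 1(b) shows that the minimizer of (2) is independent of the minimum. By Markov's inequality and rotation invariance, it has $|v|\le K$ and $|v|_\infty\le\delta$ with probability at least $1/2$. Hence $P(\Delta(G^{\mathsf T})=0)\ge e^{-NI_0(t')+o(N)}$, and Lemma 3 gives
$$
P(\Delta(X^{\mathsf T})<2\eta)\ge e^{-N(I_0(t')+\eta)+o(N)}.
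$$
By (8) and the pigeonhole principle, there is a deterministic set $J$ of scenarios, with $|J^c|\le2\eta N$, such that
$$
\min\{|(X^{\mathsf T}v)_J|^2:\ \mathbf b\cdot v=\sqrt N,\ |v|\le K\}\le2N(\sqrt{t'}+\sqrt\eta)^2
$$
with probability at least $e^{-N(I_0(t')+\omega(\eta))+o(N)}$.

Let $v$ be the minimizer of least norm in this problem. It is independent of the scenarios outside $J$. By Markov's inequality, $|(X^{\mathsf T}v)_{J^c}|^2\le4\eta K^2N$ with conditional probability at least $1/2$. In that case
$$
\varepsilon\le(\sqrt{t'}+\sqrt\eta)^2+2\eta K^2\le t
$$
for small $\eta$. Let $N\to\infty$, then $\eta\to0$, then $t'\uparrow t$.

**Upper bound.** Fix $R$, take $k_0$ from Lemma 5 with $L=2t$, and put $K=\sqrt{k_0}$. For small $\eta$, take $\gamma$ and $\delta$ from Lemmas 2 and 3. Discard the exceptional events of Lemma 2 for $X^{\mathsf T}$ and of Lemma 5 for $X$.

Suppose that $\varepsilon\le t$, let $v$ be a minimizer, and put $S=\{i:|v_i|>\delta\}$. Lemma 5 gives $|S|\le k:=\lfloor k_0/\delta^2\rfloor$ and $|v_{S^c}|\le K$. There are polynomially many choices of $S$, so we fix one. We distinguish two alternatives, according to where the budget is placed.

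*(i) Suppose that $\mathbf b_{S^c}\cdot v_{S^c}\ge(1-\eta)\sqrt N$.* Condition on the rows in $S$, and let $V\subset\mathbb R^p$ be their span. Then $\Delta(X_{S^c\bullet}^{\mathsf T})=0$ for
$$
\mathcal S=\{(v',r):\ |v'|\le K,\ |v'|_\infty\le\delta,\ \mathbf b_{S^c}\cdot v'\ge(1-\eta)\sqrt N,\ \operatorname{dist}(r,V)^2\le2tN\}.
$$
By Lemma 3, it suffices to bound $P(\Delta(G^{\mathsf T})<2\eta)$ for a Gaussian $G$. On that event, (8) gives a vector $v'$ as above and a set $J$ with $|J^c|\le2\eta N$ such that
$$
\operatorname{dist}\big((G^{\mathsf T}v')_J,V_J\big)^2\le2N(\sqrt t+\sqrt\eta)^2 .
$$
Here $V_J$ is the coordinate projection of $V$ onto $\mathbb R^J$.

Fix $J$ and project onto the orthogonal complement of $V_J$, which has dimension at least $|J|-|S|$. By Lemma 1(b), the probability that such a $v'$ exists is at most
$$
P\Big(\chi^2_{|J|-N+1}\le\frac{2|\mathbf b|^2(\sqrt t+\sqrt\eta)^2}{(1-\eta)^2}\Big).
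$$
After summing over $J$, alternative (i) has probability at most $e^{-N(I_0(t)-\omega(\eta))+o(N)}+e^{-RN}$.

*(ii) Suppose that $\mathbf b_S\cdot v_S>\eta\sqrt N$.* All but $\eta N$ coordinates of $X^{\mathsf T}v$ have modulus at most $\sqrt{2t/\eta}$. By Lemma 2, all but $\eta N$ coordinates of $X_{S^c\bullet}^{\mathsf T}v_{S^c}$ have modulus at most $K/\gamma$. Thus $\lambda=v_S/(\mathbf b_S\cdot v_S)$ satisfies $\mathbf b_S\cdot\lambda=1$ and
$$
\Big|\sum_{i\in S}\lambda_ix_{i\mu}\Big|\le\frac M{\sqrt N}
$$
for at least $p-2\eta N$ scenarios, with $M$ independent of $N$. Apply Lemma 4 to the hyperplane $\mathbf b_S\cdot\lambda=1$, and sum over the sets of scenarios. Alternative (ii) has probability at most $e^{N\omega(\eta)}p^k\rho_N^{\,p-2\eta N-k}$, where
$$
\rho_N=\sup\{P(|\lambda\cdot x|\le M/\sqrt N):\ 1\le|S|\le k,\ \mathbf b_S\cdot\lambda=1\}.
$$

We claim that $\limsup\rho_N\le\rho$. Choose a subsequence and vectors $\lambda^N$ of a fixed dimension $j$ that realize the limit superior. Among its further subsequences, choose one for which the subspace
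$$
W=\{y\in\mathbb R^j:\lambda^N\cdot y\to0\}
$$
has maximal dimension. By maximality, $\liminf|\lambda^N\cdot y|>0$ for every $y\notin W$. Fatou's lemma gives $\limsup\rho_N\le P((x_1,\dots,x_j)\in W)$.

In Case I, $(1,\dots,1)\notin W$. In Case II, $|\lambda^N|$ is bounded below, so $W\ne\mathbb R^j$. In both cases $W$ is orthogonal to an admissible vector, which proves the claim.

Combining the two alternatives,
$$
\limsup\frac1N\log P(\varepsilon\le t)\le\max\{-I_0(t)+\omega(\eta),\ (\alpha-2\eta)\log\rho+\omega(\eta),\ -R\}.
$$
Let $\eta\to0$ and then $R\to\infty$. This proves (9). ∎

### 4.3. The upper tail

We show that, for $0<t'<t<t''$,
$$
-I_+(t'')\le\liminf\frac1N\log P(\varepsilon\ge t)\le\limsup\frac1N\log P(\varepsilon\ge t)\le-I_+(t'). \tag{11}
$$
Appendix A.1 deduces from (11) that $I_+$ is continuous, and (10) follows.

**Upper bound.** Fix $R$, and then $\eta$ with $4\sqrt\eta+4\eta\le t/t'-1$. Take $\gamma$ from Lemma 2, and $\delta$ from Lemma 3 with $K=1$. Discard the exceptional event of Lemma 2 for $X$.

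Suppose that $\varepsilon\ge t$, and let $u$ be given by (5). Put $T=\{\mu:|u_\mu|>\delta\}$, so that $|T|\le\delta^{-2}$. Round the entries of $u_T$ toward zero to multiples of $\gamma\delta$, and call the result $z$. Then $|z|\le|u_T|$ and $|u_T-z|\le\gamma$. There are polynomially many choices of $T$ and boundedly many of $z$, so we fix both.

Let $r=\sqrt{2t}\,\mathbf b-X_{\bullet T}z$. By (4) and Lemma 2, $d(X_{\bullet T^c}u_{T^c},r)\le\eta$. Condition on $X_{\bullet T}$ and apply Lemma 3 with
$$
\mathcal S=\{u':\ |u'|^2\le1-|z|^2,\ |u'|_\infty\le\delta\}\times\{r\}.
$$
It remains to bound $P(\Delta(G)<2\eta)$, where $G$ is Gaussian and independent of $r$.

Put $\tau^2=t/t'-|z|^2$. Suppose that $\Delta(G)<2\eta$ and that the event of Lemma 6 holds for $G$. Then there is a set $I$ with $|I^c|\le2C_R\eta N$ for which the system $G_{I\bullet}u''=r_I$ has a solution with
$$
|u''|\le\sqrt{1-|z|^2}+2\sqrt\eta\le\tau .
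$$
For fixed $I$, Lemma 1(a) shows that a solution of norm at most $\tau$ exists with probability $P(|r_I|^2\le\tau^2\chi^2_n)$, where $n=p-|T|-|I|+1$.

Set $c=\sqrt{2t}/\tau$ and $\zeta=z/\tau$. Then $c^2=2t'(1+|\zeta|^2)$, and $c$ and $|\zeta|$ are bounded in terms of $t$ and $t'$. Let $\theta$ minimize $\Lambda(\cdot\,;c,\zeta)$. Since the minimum is at most $0$, (7) gives $-\kappa\log(1-\theta)\le(c^2+|\zeta|^2)/2$. The Chernoff inequality now yields
$$
P(|r_I|^2\le\tau^2\chi^2_n)\le(1-\theta)^{-n/2}\prod_{i\in I}Ee^{-\theta(cb_i-\zeta\cdot x)^2/2}\le e^{-N(\Theta(c,\zeta)-\omega(\eta))+o(N)}. \tag{12}
$$
In the last step we used (7) to restore the factors with $i\notin I$.

By (6), $\Theta(c,\zeta)\ge I_+(t')$. Summing over $I$, $T$ and $z$ bounds the limit superior in (11) by $\max\{-I_+(t')+\omega(\eta),-R+\eta\}$. Let $\eta\to0$ and then $R\to\infty$.

**Lower bound.** Fix $\zeta\in\mathbb R^k$. Put $c=\sqrt{2t''(1+|\zeta|^2)}$, $\Theta=\Theta(c,\zeta)$ and $R=\Theta+2$. For small $\eta$, take $\delta$ from Lemma 3 with $K=1$. Let
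$$
T=\{1,\dots,k\},\qquad r=c\,\mathbf b-X_{\bullet T}\zeta,\qquad \mathcal S=\{u':|u'|\le1,\ |u'|_\infty\le\delta\}\times\{r\}.
$$
A uniform unit vector in $\mathbb R^{p-k}$ has all coordinates at most $\delta$ in modulus with probability tending to $1$. So Lemmas 1(a) and 7 give $P(\Delta(G)=0)\ge e^{-N\Theta+o(N)}$ for an independent Gaussian $G$. Applying Lemma 3 conditionally on $X_{\bullet T}$ and averaging, we get
$$
P(\Delta(X_{\bullet T^c})<2\eta)\ge e^{-N(\Theta+\eta)+o(N)}.
$$
Now apply Lemma 6 to $X_{\bullet T^c}$, and then the pigeonhole principle. There is a deterministic set $I$, with $|I^c|\le2C_R\eta N$, such that with probability at least $e^{-N(\Theta+\omega(\eta))+o(N)}$ the system $X_{I\bullet}u=c\,\mathbf b_I$ has a solution with
$$
|u|^2\le|\zeta|^2+(1+2\sqrt\eta)^2 .
$$

This event depends only on the rows in $I$. We restore the other rows one at a time. Let $u$ be the least-norm solution of the current system, and let $\Pi$ be the orthogonal projection onto its kernel. The rank $\ell$ of $\Pi$ is at least $p-N$. Let $y$ be the next row, with index $i$. If $\Pi y\ne0$, the enlarged system has the solution $u+(cb_i-y\cdot u)\Pi y/|\Pi y|^2$, whose squared norm is
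$$
|u|^2+\frac{(cb_i-y\cdot u)^2}{|\Pi y|^2}. \tag{13}
$$
The numerator has conditional mean $c^2b_i^2+|u|^2$.

For the denominator, truncate to write $y=y'+y''$. Here each vector has i.i.d. centered entries, those of $y'$ are bounded with variance at least $0.9$, and those of $y''$ have variance at most $0.01$. Then $|\Pi y'|^2$ has mean at least $0.9\ell$ and variance $O(\ell)$, while $P(|\Pi y''|^2>0.16\ell)\le1/16$. Hence $|\Pi y|\ge(0.9-0.4)\sqrt\ell$ with conditional probability at least $3/4$.

It follows from (13) that, with conditional probability at least $1/2$, each step multiplies $1+|u|^2$ by at most $1+C/N$. The constant $C$ does not depend on $\eta$. There are at most $2C_R\eta N$ steps. So, with probability at least $e^{-N(\Theta+\omega(\eta))+o(N)}$, the full system $Xu=c\,\mathbf b$ has a solution with $|u|^2\le1+|\zeta|^2+\omega(\eta)$.

By (4), this gives $\varepsilon\ge c^2/(2|u|^2)\ge t$ for small $\eta$. Let $N\to\infty$, then $\eta\to0$, and optimize over $\zeta$. This proves (11). ∎

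### 4.4. Comparison with the results of replica analysis

In [6], the quantity $\Phi(n)=\lim N^{-1}\log E[Z^n]$ is computed for the partition function $Z$ at inverse temperature $\beta$. Putting $n=s/\beta$ in that formula and letting $\beta\to\infty$ gives $-\kappa\log(1+s)$. The next result shows for which real $s$ this value survives beyond Gaussian returns.

**Corollary 1.** *In Case I,*
$$
\lim_{N\to\infty}\frac1N\log Ee^{-sN\varepsilon}=
\begin{cases}
\max\{-\kappa\log(1+s),\ \alpha\log\rho\},& s>-1/\sigma^2,\\
+\infty,& s<-1/\sigma^2 .
\end{cases}
$$

*Proof.* For $s>0$, integrate (9) against $sNe^{-sNt}\,dt$ and use $\sup_t\{-st-I_0(t)\}=-\kappa\log(1+s)$. The case $s=0$ is trivial.

Let $s=-\theta<0$. By (10), the limit inferior is at least $\sup_{t\ge\kappa}\{\theta t-I_+(t)\}$. By Theorem 2(c), this is infinite if $\theta>1/\sigma^2$.

If $\theta<\theta'<1/\sigma^2$, testing (2) with the equally weighted portfolio gives $Ee^{\theta'N\varepsilon}\le(1-\theta'\sigma^2)^{-p/2}$. Very large values of $\varepsilon$ are then negligible, and the limit equals the supremum above. That supremum is $-\kappa\log(1-\theta)$, by $I_+\le I_0$ and inequality (16) of Appendix A. ∎

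When the upper tail is not Gaussian, the cause is visible in the sample. Define the *share* of scenario $\mu$ as $(X^{\mathsf T}v)_\mu^2/|X^{\mathsf T}v|^2$, where $v$ minimizes (2).

**Corollary 2.** *If $t>\kappa$ and $I_+(t)<I_0(t)$, there is $\delta>0$ such that, conditionally on $\varepsilon\ge t$, some scenario has share larger than $\delta^2$ with probability tending to $1$.*

*Proof.* Repeat the upper bound of Section 4.3. If all shares are at most $\delta^2$, then $T$ is empty by (5), and the rate in (12) is $I_0(t')$. For $t'$ near $t$, large $R$ and small $\eta$, the resulting bound is exponentially smaller than $P(\varepsilon\ge t)$. ∎

In Case I, taking $k=1$ and $\zeta=1$ in (6) gives
$$
I_+(t)\le\tfrac12-\log P(|x-2\sqrt t|\le1).
$$
Together with Theorems 1 and 2, this yields the following examples for Case I. Each law is centered and scaled to variance one.

| Law of $x$ | Lower-tail rate | Upper-tail rate |
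|---|---|---|
| Uniform on an interval | $I_0$ | $I_0$ |
| $\pm1$ | $\min\{I_0,\alpha\log2\}$ | $I_0$ |
| Exponential | $I_0$ | $I_0$ near $\kappa$; $O(\sqrt t)$ as $t\to\infty$ |
| Student, more than 2 degrees of freedom | $I_0$ | $I_0$ near $\kappa$; of order $\log t$ as $t\to\infty$ |

In the last two rows $\sigma=\infty$, so the limit in Corollary 1 is infinite for every $s<0$. The Chernoff inequality applied to $\varepsilon$ then says nothing about the upper tail. The Gaussian rate is nevertheless exact on an interval.

## 5. Summary and future work

We have found both tail exponents of the minimal investment risk under a budget constraint, for $\alpha>1$ and i.i.d. factors with two moments. Shinzato's Gaussian rate function is universal near the typical value. It fails in the lower tail only through an exact hedge among finitely many factors. It fails in the upper tail only when a single scenario carries a positive share of the risk.

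Several questions remain open. We have not treated the concentrated investment level $N^{-1}\sum_iw_i^2$, positive temperature, or restrictions on short sales. When $\rho>0$, Theorem 1 gives tail probabilities but not local probabilities on the interval where the rate in (9) is constant. Finally, Theorem 2(b) gives only a lower bound for the point at which $I_+$ leaves $I_0$. Locating that point requires solving (6) for the given law.

## Appendix A. Properties of the rate function

Write $W_b=cb-\zeta\cdot x$ and $\mathsf t(c,\zeta)=c^2/(2(1+|\zeta|^2))$. A family of pairs $(c,\zeta)$ is called *bounded* if $c$ and $|\zeta|$ are bounded; the dimension of $\zeta$ may vary. The choice $\zeta=0$ shows that $I_+\le I_0$ on $[\kappa,\infty)$.

### A.1. Continuity

By (11), $I_+$ is nondecreasing. By (7) and the bound $|\partial_cEe^{-\theta W_b^2/2}|\le|b|$, the function $\Theta$ is Lipschitz in $c$, uniformly over bounded families. Thus $I_+$ is a nondecreasing infimum of continuous functions, and so it is right-continuous.

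For $0<\gamma<1$, define the *contraction* of $(c,\zeta)$ to be $(c_\gamma,\gamma\zeta)$, where $c_\gamma=\gamma c+(1-\gamma)\sqrt{2\kappa}$. Convexity gives
$$
(c_\gamma b-\gamma\zeta\cdot x)^2\le\gamma W_b^2+2\kappa(1-\gamma)b^2 .
$$
The function $-\log(1-\theta)-\theta$ has derivative at least $\theta$. Hence
$$
\Lambda(\theta;c_\gamma,\gamma\zeta)\ge\Lambda(\gamma\theta;c,\zeta)+\tfrac12\kappa(1-\gamma^2)\theta^2. \tag{14}
$$
In particular, contraction does not increase $\Theta$.

Let $t_n\le t$ and $t_n\to t$. Choose pairs with $\mathsf t(c_n,\zeta_n)=t_n$ and $\Theta(c_n,\zeta_n)\le I_+(t_n)+1/n$. Along a subsequence, either they are bounded or $|\zeta_n|\to\infty$. In the second case, contract them with $\gamma_n=\sqrt{t/\kappa}/|\zeta_n|$. The new pairs are bounded, and direct substitution shows that their values of $\mathsf t$ tend to $t+\kappa$.

In either case, after increasing $c_n$ by $o(1)$, we have a bounded sequence with
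$$
\mathsf t(c_n,\zeta_n)\ge t,\qquad \Theta(c_n,\zeta_n)\le I_+(t_n)+o(1). \tag{15}
$$
By monotonicity, $I_+(t)\le\Theta(c_n,\zeta_n)$. This proves left-continuity.

### A.2. The Gaussian window

If $\sigma<\infty$, then $Ee^{\lambda\,\zeta\cdot x}\le e^{\sigma^2\lambda^2|\zeta|^2/2}$ for real $\lambda$. Use $-\theta W_b^2/2\le-\lambda W_b+\lambda^2/(2\theta)$ and optimize over $\lambda$ to get
$$
\log Ee^{-\theta W_b^2/2}\le-\frac{\theta c^2b^2}{2(1+\theta\sigma^2|\zeta|^2)} .
$$
With $c^2=2t(1+|\zeta|^2)$, this gives
$$
I_+(t)\ge\theta t+\kappa\log(1-\theta)\qquad\text{if }0\le\theta<1\text{ and }\theta\sigma^2\le1. \tag{16}
$$
The right side equals $I_0(t)$ at $\theta=1-\kappa/t$. This proves the second assertion of Theorem 2(b).

For a general law, let $\theta=1-\kappa/t$ and $c^2=2t(1+|\zeta|^2)$. It suffices to show that, for $t>\kappa$ close to $\kappa$ and all $\zeta$,
$$
\int\log Ee^{-\theta W_b^2/2}\,\pi(db)\le-\theta t. \tag{17}
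$$
The variables $\xi=\zeta\cdot x/|\zeta|$ have uniformly integrable squares. Indeed, truncating $x$ splits $\xi$ into a term with bounded fourth moment and a term with arbitrarily small variance.

Suppose first that $|\zeta|\le1$, and let $f(y)=e^{\theta cby-\theta y^2/2}$. For small $\theta$ we have $|cb|\le\frac12\theta^{-1/2}$ on the support of $\pi$. Then
$$
f''(y)=\theta\big(\theta(cb-y)^2-1\big)f(y)
$$
is nonpositive for $|y|\le\frac12\theta^{-1/2}$, and is at most $\theta$ everywhere. By Taylor's formula, for small $\theta$,
$$
Ef(\zeta\cdot x)\le1+\theta|\zeta|^2E\big[\xi^2;\,|\xi|>\tfrac12\theta^{-1/2}\big]\le1+\theta\kappa|\zeta|^2 .
$$
So the left side of (17) is at most $-\theta t(1+|\zeta|^2)+\theta\kappa|\zeta|^2\le-\theta t$.

Suppose next that $|\zeta|>1$. Then $W_b^2\ge(c'b-\xi)^2$, where $c'=c/|\zeta|$ and $2t\le c'^2\le4t$. By uniform integrability, the left side of (17) is at most $-\theta(t+\frac12)+o(\theta)$, uniformly in $\zeta$. This proves (17) and Theorem 2(b).

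### A.3. Strict monotonicity and growth

By A.2 and monotonicity, $I_+>0$ on $(\kappa,\infty)$. Let $\kappa<t'<t$, and take the bounded sequence (15) with $t_n=t$. Fix $\gamma<1$ so close to $1$ that the contracted pairs have $\mathsf t\ge t'$. Let $\theta_n$ minimize $\Lambda$ for the $n$th contracted pair. By (7), $0<I_+(t')\le C\theta_n$, so $\theta_n$ is bounded away from $0$. By (14),
$$
I_+(t')\le I_+(t)+o(1)-\tfrac12\kappa(1-\gamma^2)\theta_n^2 .
$$
Hence $I_+(t')<I_+(t)$.

Now take $\theta=1/2$ and $c^2=2t(1+|\zeta|^2)$. For $|b|\ge1/2$, Chebyshev's inequality gives
$$
Ee^{-W_b^2/4}\le e^{-c^2b^2/16}+\frac{4|\zeta|^2}{c^2b^2}\le\frac Ct .
$$
The set $\{|b|\ge1/2\}$ has positive $\pi$-measure, so $I_+(t)\ge c_1\log t-C$. This completes the proof of Theorem 2(a).

### A.4. The asymptotic slope

Assume Case I. Inequality (16) gives $\liminf I_+(t)/t\ge1/\sigma^2$; for $\sigma=\infty$ this is trivial.

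For the converse, let $0<\sigma_1<\sigma$. Choose $\lambda$ and $M$ with $\log E[e^{\lambda x};|x|\le M]>\sigma_1^2\lambda^2/2$. Let $\nu$ be the law of $x$ tilted by $e^{\lambda x}\mathbf 1_{|x|\le M}$. Let $m$ be its mean, and let $H$ be its entropy relative to the law of $x$. Then $\lambda m-H>\sigma_1^2\lambda^2/2$. Hence $H<m^2/(2\sigma_1^2)$, and in particular $m\ne0$.

Fix $\tau>0$, and put $c^2=2t(1+\tau^2)$ and $k=\lceil c^2/(\tau m)^2\rceil$. Let $\zeta$ have $k$ entries equal to $\tau\operatorname{sign}(m)/\sqrt k$. Under $\nu^{\otimes k}$, the second moment of $c-\zeta\cdot x$ is at most $\tau^2\int y^2\,\nu(dy)$. The Gibbs variational inequality therefore gives
$$
I_+(t)\le kH+\frac{\tau^2}2\int y^2\,\nu(dy)\le\frac{t(1+\tau^{-2})}{\sigma_1^2}+O(1)\qquad(t\to\infty).
$$
Divide by $t$ and let $t\to\infty$, then $\tau\to\infty$, then $\sigma_1\uparrow\sigma$. This proves the limit in Theorem 2(c). The equivalence follows from Theorem 2(b) and $I_0(t)/t\to1$. ∎

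## Appendix B. Proof of the comparison inequality

We prove Lemma 3. Put $R'=R+\eta+1$, and take $\gamma$ from Lemma 2 with parameters $\eta/6$ and $R'$. Let $M=K/\gamma+1$.

**Reduction to a finite set.** Partition the ball $\{|v|\le K\}$ into at most $C^m$ cells of diameter at most $\gamma$. Partition $\mathbb R$ into the single cell $\{|r|>M\}$ and finitely many intervals of length at most $\eta/(12\alpha)$. The product partition for $(v,r)$ has at most $C_1^N$ cells, where $C_1$ depends on neither $\mathcal S$ nor $\delta$. Choose one point of $\mathcal S$ from each cell that meets $\mathcal S$. Call the resulting set $\Omega$, and let $\Delta_\Omega\ge\Delta$ be the corresponding minimum.

On the event of Lemma 2,
$$
\Delta_\Omega(Y)\le\Delta(Y)+\eta/2 .
$$
To see this, replace a point $(v,r)\in\mathcal S$ by its representative. Changing the coordinates of $r$ that lie in $[-M,M]$ costs at most $\eta/6$. Every other coordinate already has the maximal loss $1$ unless $|(Yv)_i|\ge K/\gamma$, so changing these costs at most $\eta/6$. Changing $v$ costs at most $\eta/6$.

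**A truncated partition function.** Choose $\beta>0$ with $C_1e^{-\beta\eta/2}\le e^{-R'}$, and set
$$
\Psi(Y)=\min\Big\{1,\ \sum_{(v,r)\in\Omega}\exp\big(\beta N[\tfrac32\eta-d(Yv,r)]\big)\Big\}.
$$
Then $\Psi=1$ when $\Delta_\Omega\le3\eta/2$, and $\Psi\le e^{-R'N}$ when $\Delta\ge2\eta$. Therefore
$$
P(\Delta(Y)\le\eta)\le E\Psi(Y)+e^{-R'N},\qquad E\Psi(Y')\le P(\Delta(Y')<2\eta)+e^{-R'N}.
$$
It remains to prove $E\Psi(Y)\le e^{\eta N}E\Psi(Y')$. There are at most $2\alpha N$ rows. So it suffices to show that changing the law of one row, with all other rows fixed, changes the expectation by a factor between $e^{-\eta/(2\alpha)}$ and $e^{\eta/(2\alpha)}$.

**Replacing one row.** As a function of the $i$th row $y$, we have $\Psi=\min\{1,Z_0U(y)\}$, where $Z_0>0$ and
$$
U(y)=\big\langle e^{-\beta\min\{1,|y\cdot v-r_i|\}}\big\rangle\in[e^{-\beta},1].
$$
Here $\langle\cdot\rangle$ is an average over a probability measure on $\Omega$. Both this measure and $Z_0$ depend only on the other rows. The function
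$$
F(u)=\frac{\min\{1,Z_0u\}}{\min\{1,Z_0\}}
$$
maps $[e^{-\beta},1]$ into itself and is $e^\beta$-Lipschitz there, for every $Z_0$. Since $F\ge e^{-\beta}$, an additive estimate gives the required multiplicative one. We must therefore show that $EF(U(y))-EF(U(y'))\to0$ as $\delta\to0$, where $y'$ is a row of $Y'$. The convergence must be uniform in $N$, $Z_0$ and the measure.

Bernstein polynomials approximate all these functions $F$ uniformly, with degree and coefficients bounded in terms of $\beta$ and the accuracy. So it suffices to compare $EU^j$ for each fixed integer $j$. Introduce $j$ replicas $(v^a,r^a)$:
$$
EU(y)^j=\Big\langle E\prod_{a=1}^je^{-\beta\min\{1,|y\cdot v^a-r^a_i|\}}\Big\rangle .
$$
The product is a function of $(y\cdot v^1,\dots,y\cdot v^j)$ that is bounded by $1$ and is $\beta\sqrt j$-Lipschitz. Mollification approximates it uniformly by a function with bounded second and third derivatives, and the bounds depend only on $j$, $\beta$ and the accuracy.

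For the mollified function, replace the entries of $y$ one at a time, as in Lindeberg's proof of the central limit theorem. The first two moments match, and $|v^a|\le K$ and $|v^a|_\infty\le\delta$. The total error is therefore at most
$$
CK^2\big(E\min\{\delta|x|^3,x^2\}+\delta\big).
$$
This tends to $0$ by dominated convergence, with the required uniformity. ∎

## Appendix C. Proofs of the anti-concentration lemmas

**Proof of Lemma 4.** Suppose that $\mathcal C$ and the $n$ slabs $\{v:|y_\mu\cdot v|\le L\}$ have a common point, and let $v_*$ be the common point of least norm. The slabs and the convex set $\mathcal C\cap\{|v|<|v_*|\}$ have empty intersection. By Helly's theorem, some subfamily of at most $m+1$ of these sets has empty intersection. That subfamily includes the last set, because all the slabs contain $v_*$.

Thus $v_*$ is the least-norm point of the intersection of $\mathcal C$ with some $m$ of the slabs. Given those slabs, $v_*$ is determined, and each remaining slab contains it independently with probability at most $q$. Sum over the $\binom nm$ choices. ∎

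**Proof of Lemma 5.** Put $D(v)=\sum_i\min\{v_i^2,1\}$ and $L'=\max\{1,2\sqrt{L/\kappa}\}$. If $|Y^{\mathsf T}v|^2\le LN$, then at least $n=\lceil(1+\kappa/2)N\rceil$ columns $y_\mu$ of $Y$ satisfy $|y_\mu\cdot v|\le L'$.

Let $Q(\xi,\lambda)=\sup_aP(a\le\xi\le a+\lambda)$. The Kolmogorov–Rogozin inequality [20, Chapter 2] states that, for independent $\xi_i$ and $0<\lambda_i\le\lambda$,
$$
Q\Big(\sum_i\xi_i,\lambda\Big)\le C\lambda\Big(\sum_i\lambda_i^2\big(1-Q(\xi_i,\lambda_i)\big)\Big)^{-1/2}.
$$
Choose $\lambda_0\in(0,1]$ with $Q(Y_{11},\lambda_0)<1$. Take $\lambda=2L'$ and $\lambda_i=\lambda_0\min\{|v_i|,1\}$ for the nonzero $v_i$. We obtain
$$
P(|y_1\cdot v|\le L')\le C\,D(v)^{-1/2}. \tag{18}
$$

We now cover $\{D>k_0\}$ by convex sets. Suppose that $D(v)>k_0$. Shrink the vector with entries $\operatorname{sign}(v_i)\min\{|v_i|,1\}$ to norm $\sqrt{k_0}$. Round its entries toward zero to multiples of $\ell=\frac12\sqrt{k_0/N}$, and call the result $a$. Then $|a|\ge\frac12\sqrt{k_0}$ and $|a|_\infty\le1$, and $v$ belongs to
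$$
\mathcal C_a=\{v':\ a_iv_i'\ge a_i^2\text{ for all }i\}.
$$
On this closed convex set, $D\ge k_0/4$. The vector $a/\ell$ has integer entries and squared norm at most $4N$. So there are at most $C_0^N$ choices of $a$, with $C_0$ an absolute constant.

Apply Lemma 4 and (18) to each $\mathcal C_a$ and each set of $n$ columns. The failure probability is at most
$$
C_0^N\,2^{4\alpha N}\big(2C/\sqrt{k_0}\big)^{\kappa N/2},
$$
which is less than $e^{-RN}$ for large $k_0$. ∎

**Proof of Lemma 6.** Work on the event of Lemma 5 with $L=1$. Let $J=\{i:|(Yu-r)_i|<1\}$, so that $|J^c|\le\eta N$. Let $h$ minimize
$$
\frac12|h|^2+\frac1N\sum_{i\in J}|(Y(u+h)-r)_i| .
$$
The value at $h=0$ is at most $\eta$, so $|h|^2\le2\eta$.

The optimality condition is $h=-Y^{\mathsf T}g/N$. Here $g\in[-1,1]^N$ is supported on $J$, and $|g_i|=1$ whenever $i\in J$ and $(Y(u+h)-r)_i\ne0$. The vector $v=g/\sqrt{2\eta N}$ satisfies $|v|_\infty\le1$ and $|Y^{\mathsf T}v|^2\le N$. Lemma 5 gives $|g|^2\le2k_0\eta N$.

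Hence $u'=u+h$ violates at most $(2k_0+1)\eta N$ of the equations $(Yu')_i=r_i$. Take $C_R=2k_0+1$. ∎
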